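# Orthogonal Couplings Turn a Narrow Restricted Boltzmann Machine into a Four-Spin Glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what kind of spin glass a restricted Boltzmann machine becomes when its random coupling matrix has orthogonal columns. When the ratio $\alpha$ of hidden to visible units is small, we show that its free energy is that of a Gaussian mixed $p$-spin model with no two-spin term, uniformly down to zero temperature. At inverse temperatures of order $\alpha^{-3/4}$ this is the pure four-spin model, and we determine the sharp asymptotics of the transition point. For every $\alpha\le1$ we prove that the paramagnetic phase ends with a gap in the overlap, and that block Gibbs sampling is exponentially slow before it ends. In weak fields, the stability criterion for message passing holds at all temperatures, although the magnetizations it certifies are wrong at low temperature.

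## 1. Introduction

Training a restricted Boltzmann machine (RBM) requires the moments of an Ising model on a bipartite graph. These are usually estimated by block Gibbs sampling [2]. Çakmak and Opper [1] proposed a message-passing alternative for bi-rotation invariant couplings, and derived a criterion $\mu_\gamma<1$ for its convergence. Their two examples are independent couplings and column-orthogonal couplings. For the same aspect ratio and fields, the criterion fails at $\beta=7.9$ in the first example and only at $\beta=29.4$ in the second. Does orthogonality merely postpone the spin-glass phase, or does it produce a different glass?

There is a precedent for symmetric couplings. Replica and dynamical calculations predict a structural glass transition in the random orthogonal model [3, 4, 5], and in [4] the order of the transition is related to the edge of the spectrum. Rigorous work on symmetric invariant couplings has established the replica-symmetric (RS) free energy at high temperature [6] and, recently, a variational formula at all temperatures [7]. Limiting free energies are also known for related perceptrons [8] and for the Gaussian bipartite model [9]. For Gaussian mixed models, local stability is known not to imply replica symmetry [10]. None of these results covers two Ising layers joined by an orthogonal matrix. For that model, the ground-state energy in the square case is known to lie between $\sqrt{2/\pi}$ and $\sqrt{15/16}$ [11].

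We show that orthogonality changes the glass. It cancels the pair interaction that the visible layer induces between hidden spins, so the leading interaction is quartic. For narrow machines this gives the free energy at all temperatures, the transition point, and the ground-state energy to second order. For every aspect ratio it gives an overlap gap, a trapped Gibbs sampler, and a stable but incorrect RS solution. To our knowledge the four-spin limit has not been noticed before, and the discontinuous scenario of [3, 4] has not been proved for Haar orthogonal couplings.

Several of our tools are borrowed. We use Lindeberg's replacement method as it is applied to spin glasses and to graphs of large degree [12]. We also use the Franz–Parisi potential [13] and planting [14]. Their connection with shattering and slow dynamics was developed for Gaussian models in [15, 16].

Section 2 defines the model. Section 3 treats narrow machines. Section 4 describes the transition and its effect on sampling, and Section 5 returns to message passing. Section 6 gives a summary and outlook. The proofs are in the Appendix.

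## 2. Restricted Boltzmann machines with orthogonal couplings

There are $M$ visible spins $s_1\in\{\pm1\}^M$ and $n$ hidden spins $s\in\{\pm1\}^n$, with distribution
$$p(s_1,s)=\frac1Z\exp\big(s_1^\top Ws+h_1\mathbf 1^\top s_1+h_2\mathbf 1^\top s\big).$$
We let $n\to\infty$ with $\alpha\doteq n/M\in(0,1]$ fixed. Unless stated otherwise, $W=\sqrt\beta\,U$, where $U$ is a Haar distributed $M\times n$ matrix with orthonormal columns. This is model (ii) of [1].

We write $\nu$ for the marginal law of $s$, and $R(s,s')\doteq s^\top s'/n$ for the overlap. We also set
$$F_n\doteq\frac1n\mathbb E\ln Z,\qquad b\doteq\alpha\beta,\qquad H(s)\doteq\sum_{i\le M}\ln\cosh (Ws)_i .$$
At zero field, $Z=2^M\sum_se^{H(s)}$. The RS solution with vanishing overlaps then has the annealed free energy
$$F_{\rm RS}\doteq\ln2+\frac1\alpha\Big(\ln 2+v-\frac12\ln(1+v)\Big),\qquad v(1+v)=b,\quad v\ge0. \tag{1}$$

Throughout, $z$ and $z_q$ are standard Gaussians with correlation $q$, and $\mathrm{He}_k$ are the monic Hermite polynomials. "With high probability" means with probability tending to one. The constants $c,C>0$ may change from line to line.

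## 3. The narrow machine

### 3.1. The effective Hamiltonian

Let $u(x)\doteq\ln\cosh(\sqrt b\,x)$. We separate its Hermite components of degrees zero and two:
$$u(x)=c_0+c_2(x^2-1)+\varphi(x),\qquad c_0\doteq\mathbb Eu(z),\quad c_2\doteq\tfrac12\mathbb Eu''(z). \tag{2}$$
For orthogonal couplings, $H(s)=\sum_iu(x_i)$ with $x=\sqrt{M/n}\,Us$. Since $|x|^2=M$ for every $s$, the component of degree two sums to zero. The remainder defines
$$\xi(q)\doteq\alpha^{-1}\mathbb E[\varphi(z)\varphi(z_q)],\qquad \theta\doteq\sqrt{\xi(1)} .$$
The power series of $\xi$ contains only $q^4,q^6,\dots$ Let $Y$ be the centered Gaussian process with covariance $n\,\xi(R(s,s'))$.

To include other ensembles, we allow $W=U(\beta I+J)^{1/2}$ with $J$ deterministic and symmetric. Every bi-rotation invariant matrix has this form conditionally on $W^\top W$. We define
$$H_{\rm eff}(s)\doteq Mc_0+\frac{c_2}{b}\,s^\top Js+Y(s).$$
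For $k\in\{1,2\}$ and any function $V$ of $k$ configurations, with values in $[-\infty,\infty)$ and not identically $-\infty$, we put
$$\mathcal F(H)\doteq\frac1n\ln\sum_{s^1,\dots,s^k}\exp\Big(V(s^1,\dots,s^k)+\sum_{a\le k}H(s^a)\Big).$$
The function $V$ can carry a hidden field or a constraint on the overlap.

**Theorem 1.** *For every $K$ there are $\alpha_0,C>0$ such that the following holds. If $\alpha\le\alpha_0$, $\beta>0$ and $\|J\|\le K\sqrt\alpha\,\beta$, then for every sequence of deterministic functions $V$,*
$$\limsup_{n\to\infty}\big|\mathbb E\mathcal F(H)-\mathbb E\mathcal F(H_{\rm eff})\big|\le C\alpha^{1/6}(1+\theta). \tag{3}$$

The process $Y$ has strength $\theta$ per spin, so the error is small compared with $1+\theta$ at every temperature.

For independent couplings, $\|J\|$ is of order $\sqrt\alpha\,\beta$. The pair term then matters at $\beta\asymp\alpha^{-1/2}$, where $Y$ is still negligible. For orthogonal couplings $J=0$, and the interaction becomes of order one only at $\beta\asymp\alpha^{-3/4}$.

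### 3.2. The four-spin limit and the ground state

Let $\mathcal P(\lambda,h)$ be the limiting free energy of the Ising four-spin model with covariance $n\lambda^4R^4/6$ and field $h$. It is given by the Parisi formula [17]. Let $e_*$ be the limiting ground-state energy per spin [18] of the mixed model
$$\xi_\infty(q)\doteq\frac2\pi\Big(\sqrt{1-q^2}+q\arcsin q-1-\frac{q^2}2\Big).$$

**Corollary 1.** *Let $J=0$.*

*(a) If $h_1=0$ and $\alpha^{3/4}\beta\to\lambda\in[0,\infty)$ as $\alpha\to0$, then*
$$\lim_{\alpha\to0}\limsup_{n\to\infty}\Big|F_n-\frac{\ln2+c_0}{\alpha}-\mathcal P(\lambda,h_2)\Big|=0 .$$

*(b) For small $\alpha$,*
$$\limsup_{n\to\infty}\Big|\,\mathbb E\max_{s_1,s}\frac{s_1^\top Us}{\sqrt{Mn}}-\sqrt{\frac2\pi}-e_*\sqrt\alpha\,\Big|\le C\alpha^{2/3}.$$

Part (b) is a two-term expansion of the $\ell_\infty\to\ell_1$ norm of a tall Haar matrix. The proofs are in Appendix A.

## 4. The glass transition

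### 4.1. Overlap gap and slow sampling

We now allow any $\alpha\in(0,1]$, and define
$$q_0\doteq\sqrt{\alpha/12},\qquad B(s)\doteq\{s':R(s,s')>q_0\}.$$
The block Gibbs sampler draws $s_1$ from $p(\cdot\,|\,s(t))$ and then draws $s(t+1)$ from $p(\cdot\,|\,s_1)$.

**Theorem 2.** *Every sequence of sizes has a subsequence, with a number $\beta_c\in(0,\infty)$, along which the following hold. The fields are zero except in (c).*

*(a) For $\beta\le\beta_c$ we have $F_n\to F_{\rm RS}$. For $\beta<\beta_c$ and $r>0$, there is $c>0$ such that $\nu^{\otimes2}(|R|\ge r)\le e^{-cn}$ with high probability.*

*(b) At $\beta=\beta_c$, for every $r\in(0,q_0)$, with high probability*
$$\nu^{\otimes2}(r\le|R|\le q_0)\le e^{-nr^2/5}.$$
*However, for $s\sim\nu$ we have $n^{-1}\ln\nu(B(s))\to0$ in probability.*

*(c) There is $\delta>0$ with the following property. Let $|\beta-\beta_c|,|h_1|,|h_2|\le\delta$, and start the sampler from $s(0)\sim\nu$. With high probability there is a configuration $\sigma$ such that*
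$$R(s(t),\sigma)>q_0\qquad\text{for all }t\le e^{\alpha n/384}.$$

*(d) For all sufficiently large $\beta$ we have $\limsup_nF_n<F_{\rm RS}$.*

Thus the first nonzero overlaps that cease to be exponentially unlikely are bounded away from zero. This is the sense in which the transition is discontinuous.

Consider zero field and $\beta\in[\beta_c-\delta,\beta_c)$. By (a), the true correlation matrix of the hidden spins has norm $o(n)$. By (c), its estimate from an exponentially long run of the sampler has an eigenvalue above $q_0^2n$. This happens even when the run starts in equilibrium.

### 4.2. Location of the transition

We use the following results of W.-K. Chen [19] on the zero-field Ising four-spin model with covariance $n\tau^2R^4/2$. There is a threshold $\tau_4\in(0,\infty)$, numerically $1.621$, with two properties.

* For $\tau>\tau_4$, the limiting free energy is strictly less than $\ln2+\tau^2/4$.
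* For $\tau<\tau_4$ and $r>0$, the expected Gibbs probability of $\{|R|\ge r\}$ is exponentially small in $n$.

**Theorem 3.** *For any choice of the subsequences in Theorem 2,*
$$\lim_{\alpha\to0}\alpha^{3/4}\beta_c=\lambda_*\doteq(3\tau_4^2)^{1/4}\approx1.676 .$$
*Moreover, for fixed $\lambda>\lambda_*$ and small $\alpha$, we have $\limsup_nF_n<F_{\rm RS}$ at $\beta=\lambda\alpha^{-3/4}$.*

In particular, for fixed $\lambda<\lambda_*$ the formula (1) is exact at $\beta=\lambda\alpha^{-3/4}$ for all sufficiently small positive $\alpha$. Theorems 2 and 3 are proved in Appendix B.

## 5. Stability of message passing

The algorithm of [1] iterates $\gamma(t)=Af(\gamma(t-1))$. On layer $k$ the nonlinearity is $f_k(x)=\tanh(h_k+x)/\chi_k-x$, and
$$A=\begin{pmatrix}\psi_1I&-\chi_2W\\-\chi_1W^\top&\psi_2I\end{pmatrix}^{-1}-I .$$
For orthogonal couplings, $\psi_1=1+v$ and $\psi_2=1+v/\alpha$, where now $v(1+v)=b\chi_1\chi_2$. Put $w\doteq v/(1+v)$. Since $\psi_1\psi_2-\beta\chi_1\chi_2=\psi_1$, block inversion gives
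$$A=\begin{pmatrix}w(UU^\top/\alpha-I)&\chi_2W/\psi_1\\ \chi_1W^\top/\psi_1&0\end{pmatrix},\qquad
\Theta=\begin{pmatrix}w^2(1-\alpha)/\alpha&w\chi_2/\chi_1\\ w\chi_1/(\alpha\chi_2)&0\end{pmatrix}. \tag{4}$$
Here $\Theta_{kk'}$ is the squared Frobenius norm of the block $A_{kk'}$, divided by the size of layer $k$. The order parameters of [1] solve
$$\chi_k=\mathbb E\tanh'(h_k+\sqrt{\hat q_k}z),\qquad \hat q_k=\sum_{k'}\Theta_{kk'}\,\mathbb Ef_{k'}(\sqrt{\hat q_{k'}}z)^2. \tag{5}$$
The convergence rate $\mu_\gamma$ is the spectral radius of $\Theta\,{\rm diag}(g_1',g_2')$, where $g_k'\doteq\mathbb Ef_k'(\sqrt{\hat q_k}z)^2$.

The predicted mean hidden magnetization is $m_{\rm RS}\doteq\mathbb E\tanh(h_2+\sqrt{\hat q_2}z)$. According to the dynamical functional analysis of [1], this is also the mean output of the algorithm at every iteration.

**Theorem 4.** *For each $\alpha\in(0,1]$ there are $h_0,C>0$ such that the following holds for $|h_1|,|h_2|\le h_0$ and all $\beta>0$. The equations (5) have a solution with*
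$$\mu_\gamma\le\tfrac12,\qquad |m_{\rm RS}|\ge\tfrac12|h_2|,$$
*whereas the true distribution satisfies*
$$\limsup_{n\to\infty}\mathbb E\sum_s\nu(s)\,\frac{|\mathbf 1^\top s|}n\le C\beta^{-1/8}.$$

For a fixed weak field $h_2\neq0$, the stability criterion therefore holds down to zero temperature, while the error in the magnetization becomes of the order of the prediction itself. The proof is in Appendix C.

## 6. Summary and Outlook

Orthogonal couplings remove the induced pair interaction between hidden spins. A narrow machine then has the free energy of a four-spin glass, and its transition moves to $\beta\sim\lambda_*\alpha^{-3/4}$. At every aspect ratio the paramagnetic phase ends with an overlap gap. The Gibbs sampler is trapped before this point, and the message-passing criterion in weak fields does not register the transition.

Two questions remain at fixed $\alpha$. We have not shown that $\beta_c$ is independent of the subsequence. We have also not shown that the free energy leaves $F_{\rm RS}$ immediately above $\beta_c$. Theorem 3 settles both only to leading order as $\alpha\to0$. It would also be useful to know whether machines trained under an orthogonality constraint show the same trapping.

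## Appendix A. Derivation of the effective Hamiltonian

In this appendix, constants depend only on $K$.

### A.1. Estimates on the residual function

Put $\kappa\doteq\min(b,\sqrt b)$ and $\rho\doteq\min(b^2,\sqrt b)$. The norm $\|\cdot\|_2$ refers to the standard Gaussian measure, so that $\|\varphi\|_2=\sqrt\alpha\,\theta$.

**Lemma 1.** *Uniformly in $b>0$:*

1. *$|\varphi'(x)|\le C\kappa(1+|x|)$ and $|\varphi(x)|\le C\kappa(1+x^2)$.*
2. *$|\varphi(x)|\le C\rho(1+x^4)$ and $\|\varphi\|_2\ge c\rho$.*
3. *$|\mathbb E\varphi(rz)|\le C\kappa(r-1)^2$ for $r\in[1/2,2]$.*

*Moreover, $\varphi/b^2\to-\mathrm{He}_4/12$ in $L^2$ as $b\to0$.*

*Proof.* We have $|u'(x)|\le\min(b|x|,\sqrt b)$ and $2c_2=\mathbb E[zu'(z)]$. This gives claim 1.

The function $\varphi$ is obtained from $u-bx^2/2$ by subtracting its projection on the span of $1$ and $x^2$. Also $|u-bx^2/2|\le b^2x^4/12$, and $(u-bx^2/2)/b^2\to-x^4/12$ as $b\to0$. This gives the last assertion and the upper bound in claim 2 for $b\le1$. For $b\ge1$ that bound follows from claim 1.

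For the lower bound, integration by parts gives
$$\mathbb E[\varphi(z)\mathrm{He}_4(z)]={\rm Cov}(u''(z),z^2).$$
This is strictly negative, because $u''$ is strictly decreasing in $|z|$. It is continuous in $b$. It is asymptotic to $-2b^2$ as $b\to0$ and to $-\sqrt{2b/\pi}$ as $b\to\infty$. Its modulus is therefore at least $c\rho$.

Finally, $r\mapsto\mathbb E\varphi(rz)$ and its derivative vanish at $r=1$ by (2). The second derivative is $\mathbb E[z^2u''(rz)]-2c_2$. This is $O(\kappa)$, since $0\le u''\le b$ and $\int u''=2\sqrt b$. ∎

### A.2. Removing the orthogonality constraint

Let $G$ be a standard Gaussian $M\times n$ matrix with rows $g_i$, and let $S\doteq G^\top G/M$. We may take $U=GS^{-1/2}/\sqrt M$. Define
$$\bar s\doteq s/\sqrt n,\qquad y(s)\doteq S^{-1/2}(I+J/\beta)^{1/2}\bar s,\qquad\Gamma(y)\doteq\sum_i\varphi(g_i^\top y).$$
Then $Ws=\sqrt b\,Gy(s)$ and $|Gy(s)|^2=M+s^\top Js/b$. By (2) we have the exact identity
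$$H(s)=Mc_0+\frac{c_2}b\,s^\top Js+\Gamma(y(s)). \tag{A.1}$$
With high probability $\|S-I\|\le3\sqrt\alpha$, and then $|y(s)-\bar s|\le C\sqrt\alpha$ for all $s$.

Let $\tilde\Gamma(y)\doteq\Gamma(y)-\mathbb E\Gamma(y)$ for deterministic $y$. For $|y|,|y'|\le2$, claim 1 of Lemma 1 shows that $\varphi(g_i^\top y)-\varphi(g_i^\top y')$ has subexponential norm at most $C\kappa|y-y'|$. Bernstein's inequality [21] gives
$$\mathbb P\Big(|\tilde\Gamma(y)-\tilde\Gamma(y')|>C\kappa|y-y'|(\sqrt{Mt}+t)\Big)\le2e^{-t}.$$

For $j\ge1$, take a $2^{-j}$-net $\mathcal N_j$ of the ball of radius 2, of size at most $e^{Cjn}$. Apply the bound to all pairs in $\mathcal N_j\cup\mathcal N_{j+1}$, with $t=C'jn$ and $C'$ large. The total failure probability tends to zero.

Now chain $y$ and $y'$ through these nets, starting at a level $j_0$ with $2^{-j_0}\asymp\sqrt\alpha$. Uniformly over $|y-y'|\le C\sqrt\alpha$, we obtain
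$$|\tilde\Gamma(y)-\tilde\Gamma(y')|\le C\kappa n\sum_{j\ge j_0}2^{-j}\big(\sqrt{j/\alpha}+j\big)\le C\kappa n\sqrt{\ln(1/\alpha)} .$$
By claim 3 of Lemma 1, the mean function changes between $\bar s$ and $y(s)$ by at most $CM\kappa\alpha=C\kappa n$. Hence, with high probability,
$$\frac1n\max_s|\Gamma(y(s))-\Gamma(\bar s)|\le C\kappa\sqrt{\ln(1/\alpha)}. \tag{A.2}$$
The left side is always at most $C\kappa(1+\|S\|)/\alpha$, so the exceptional event contributes $o(1)$ in expectation.

By claim 2 of Lemma 1, $\rho\le C\sqrt\alpha\,\theta$. Therefore $\kappa\le\max(\rho,\sqrt\rho)\le C\alpha^{1/4}(1+\theta)$, and the error (A.2) is within the bound (3).

### A.3. Gaussian replacement

Absorb the first two terms of (A.1) into $V$. It remains to compare $\Gamma(\bar s)$ with $Y(s)$. Write $Y=\sum_{i\le M}Y_i$, where the $Y_i$ are independent centered Gaussian processes with covariance $\alpha\xi(R)$. The process $\varphi(g_i^\top\bar s)$ has the same mean and covariance as $Y_i$.

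Put $t\doteq\min(1,\alpha^{-1/6}/\theta)$. Let $\mathcal F_t$ be obtained from $\mathcal F$ by multiplying the exponent by $t$ and dividing the logarithm by $t$. If $t<1$, then
$$0\le\mathcal F_t-\mathcal F\le\frac{2\ln2}t=2\ln2\cdot\alpha^{1/6}\theta. \tag{A.3}$$
In all cases $t\rho\le C\alpha^{1/3}$ and $t\kappa\le\max(t\rho,\sqrt{t\rho})\le C\alpha^{1/6}$.

We replace the $M$ summands one at a time. Let $\langle\cdot\rangle$ be the Gibbs average for $\mathcal F_t$ with summand $i$ removed. Let $\zeta$ be either $t\sum_a\varphi(g_i^\top\bar s^a)$ or $t\sum_aY_i(s^a)$. In both cases $\zeta$ is independent of $\langle\cdot\rangle$.

Consider $\Lambda(r)\doteq\ln\langle e^{r\zeta}\rangle$. The expectations of $\Lambda'(0)$ and $\Lambda''(0)$ are the same for both choices of $\zeta$. For $0\le r\le1$, Jensen's inequality gives
$$|\Lambda'''(r)|\le8\,\frac{\langle|\zeta|^3e^{r\zeta}\rangle}{\langle e^{r\zeta}\rangle}\le8\langle|\zeta|^3e^{|\zeta|}\rangle\langle e^{|\zeta|}\rangle .$$
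For small $\alpha_0$, Lemma 1 gives $\mathbb Ee^{4|\zeta|}\le C$ and $\mathbb E\zeta^{12}\le C(t\rho)^{12}$ at each configuration. By Hölder's inequality, the right side above has expectation at most $C(t\rho)^3$. The total change in $\mathbb E\mathcal F_t$ is thus at most
$$\frac{CM(t\rho)^3}{tn}\le Ct^2\theta^3\sqrt\alpha\le C\alpha^{1/6}\theta .$$
Together with (A.2) and (A.3), this proves Theorem 1. ∎

### A.4. Derivation of Corollary 1

The Gaussian processes associated with two centered functions $\varphi$ and $\tilde\varphi$ can be coupled so that their difference is the process associated with $\varphi-\tilde\varphi$. The Gaussian maximal inequality then gives
$$\frac1n\mathbb E\max_s|Y(s)-\tilde Y(s)|\le2\alpha^{-1/2}\|\varphi-\tilde\varphi\|_2. \tag{A.4}$$

In case (a), $\alpha^{-1/2}\varphi\to-\lambda^2\mathrm{He}_4/12$ in $L^2$. The limit has covariance function $\lambda^4q^4/6$. Hence (3) and (A.4) prove (a). They give the same comparison for every functional $\mathcal F$.

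For (b), multiply (3) by $\alpha/\sqrt b$ and let $b\to\infty$. The rescaled free energies approach the corresponding maxima uniformly in $n$, and the error bound tends to at most $C\alpha^{2/3}$. Also $c_0/\sqrt b\to\sqrt{2/\pi}$. The function $\varphi/\sqrt b$ converges in $L^2$ to $|x|$ minus its components of degrees zero and two, whose covariance function is $\xi_\infty$. Now apply (A.4). The same inequality shows that $e_*$ exists, by approximation with finite mixtures. ∎

## Appendix B. Derivations of the results on the glass transition

The fields vanish unless stated otherwise. Let $v$ be as in (1), and let $w=v/(1+v)\le\min(1,b)$. Define
$$L(s)\doteq\frac{e^{H(s)}}{\mathbb Ee^{H(s)}},\qquad X\doteq2^{-n}\sum_sL(s)=\frac Z{\mathbb EZ},\qquad T(s)\doteq\frac1n\ln\Big(2^{-n}\sum_{s'\in B(s)}L(s')\Big).$$
Then $\nu(B(s))=e^{nT(s)}/X$. Since $0\le\partial_\beta H\le n/2$, we have
$$|\ln L_\beta(s)-\ln L_{\beta'}(s)|\le n|\beta-\beta'|/2. \tag{B.1}$$

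We also need the first-moment bound of [11]. A spherical cap $\{x_1\ge e\}$ of the unit sphere in $\mathbb R^M$ has measure at most $(1-e^2)^{(M-1)/2}$. Since $4\sqrt{0.05}<1$, a union bound gives, with high probability,
$$\mathcal E^*(U)\doteq\max_{s_1,s}\frac{s_1^\top Us}{\sqrt{Mn}}\le\sqrt{0.95}. \tag{B.2}$$
As $v-\frac12\ln(1+v)=\sqrt b-O(\ln b)$ for large $b$, this proves Theorem 2(d).

### B.1. Small overlaps

**Lemma 2.** *We have $n^{-1}\ln\mathbb EZ\to F_{\rm RS}$. Let $q_1\doteq\min(1/2,\,q_0/w^2)$, so that $q_1\ge q_0$. Uniformly in $0\le r\le q_1$,*
$$4^{-n}\sum_{r\le|R(s,s')|\le q_1}\mathbb E[L(s)L(s')]\le e^{-nr^2/4+o(n)} .$$

*Proof.* Let $\varepsilon$ be a uniform sign. The variable $\sqrt w\,\varepsilon+\sqrt{1-w}\,z$ has variance one. Its density with respect to the standard Gaussian is
$$\ell(x)=\sqrt{1+v}\;e^{-v(1+x^2)/2}\cosh(\sqrt b\,x).$$
For $x=\sqrt{M/n}\,Us$ we have $|x|^2=M$, and hence
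$$e^{H(s)}=e^{M(v-\frac12\ln(1+v))}\prod_i\ell(x_i).$$
We also have $|(\ln\ell)'(x)|\le C(1+|x|)$. So moving $x$ by $\epsilon\sqrt M$ changes the product by a factor $e^{O(\epsilon M)}$.

Write $x=\sqrt M g/|g|$ with $g$ standard Gaussian. The event $\big||g|/\sqrt M-1\big|\le\epsilon$ is independent of $x$. Its probability tends to one under the Gaussian law, and also under the tilt of that law by $\prod_i\ell(g_i)$. Letting $\epsilon\to0$ gives $\mathbb E\prod_i\ell(x_i)=e^{o(n)}$, which is the first claim.

Now let $R(s,s')=q$ with $|q|\le1/2$, and let $\Sigma$ be the covariance matrix of $(z,z_q)$. Let $(g,g')$ have $M$ independent rows with law $\mathcal N(0,\Sigma)$ and sample covariance $\hat\Sigma$. The matrix $(g,g')\hat\Sigma^{-1/2}\Sigma^{1/2}$ has the law of $(x(s),x(s'))$ and is independent of $\hat\Sigma$. Restricting to $\|\hat\Sigma-\Sigma\|\le\epsilon$ gives, uniformly in $q$,
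$$\mathbb E[L(s)L(s')]\le e^{o(n)}\big(\mathbb E[\ell(z)\ell(z_q)]\big)^M .$$

The Hermite coefficients of $\ell$ are $\mathbb E[\ell(z)\mathrm{He}_k(z)]=w^{k/2}\,\mathbb E\,\mathrm{He}_k(\varepsilon)$. They vanish for odd $k$, and also for $k=2$. Cramér's inequality for Hermite polynomials gives $\mathrm{He}_k(1)^2\le2\,k!$. Therefore
$$\mathbb E[\ell(z)\ell(z_q)]=1+\sum_{k=4,6,\dots}\frac{\mathrm{He}_k(1)^2}{k!}(wq)^k\le1+3w^4q^4 .$$
The fraction of pairs with overlap $q$ is at most $e^{-nq^2/2}$. For $|q|\le q_1$ we have $3Mw^4q^4\le nq^2/4$. Summing over the at most $n+1$ values of $q$ completes the proof. ∎

By Markov's inequality, with high probability,
$$\nu^{\otimes2}(r\le|R|\le q_1)\le X^{-2}e^{-nr^2/4+o(n)}. \tag{B.3}$$

### B.2. The planted model

Let $\mathbb P_\beta$ be the law of $U$ tilted by $L_\beta(\mathbf 1)$, and let $\Psi_n(\beta)\doteq\mathbb E_\beta T_\beta(\mathbf 1)$.

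**Lemma 3.** *Fix a bounded range of $\beta$ and $\epsilon>0$. There is $c_\epsilon>0$ such that, for large $n$,*
$$\mathbb P\big(|\ln X-\mathbb E\ln X|>\epsilon n\big)\le e^{-c_\epsilon n},\qquad\mathbb P_\beta\big(|T(\mathbf 1)-\Psi_n(\beta)|>\epsilon\big)\le e^{-c_\epsilon n}.$$

*Proof.* Both $n^{-1}\ln X$ and $T(\mathbf 1)$ are bounded, and are $\sqrt{\beta/\alpha}$-Lipschitz in $U$ for the operator norm. Both are invariant under sign changes and permutations of the rows of $U$.

Write $U=OU_0$, where $O$ is Haar and $U_0$ is fixed with $U_0\mathbf 1/\sqrt n=e\doteq\mathbf 1/\sqrt M$. Exchanging two rows lets us take $O\in SO(M)$. On this group, a function that is 1-Lipschitz for the Frobenius norm deviates from its mean by more than $\epsilon$ with probability at most $2e^{-cM\epsilon^2}$ [22]. This proves the first bound.

For the second bound, expand $e^{H(\mathbf 1)}$ as an average over $s_1$. By sign invariance, every term induces the same law of $T(\mathbf 1)$. We may therefore use the tilt $\exp(M\sqrt b\,e^\top Oe)$, which is unchanged by exchanging rows.

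Decompose $O=Q_1O_\omega Q_2$. Here $O_\omega$ is a rotation by an angle $\omega$ in a fixed plane containing $e$, and $Q_1,Q_2$ are Haar on the stabilizer $SO(M-1)$ of $e$. The three factors are independent, and the tilt affects only $\omega$. The variable $t=\cos\omega$ has density proportional to
$$e^{M\sqrt b\,t}(1-t^2)^{(M-3)/2}.$$
The logarithm of this density has second derivative at most $-(M-3)$, so $t$ concentrates exponentially. Given $\omega$, we apply concentration in $Q_1$ and $Q_2$. The conditional mean is Lipschitz in $\omega$, hence uniformly continuous in $t$. This proves the second bound. ∎

The law of $U$ is invariant under sign changes of its columns. So for any $\eta>0$,
$$\mathbb E\Big[\nu\{s:|T(s)-\Psi_n|>\epsilon\};\,X\ge e^{-\eta n}\Big]\le e^{\eta n}\,\mathbb P_\beta\big(|T(\mathbf 1)-\Psi_n|>\epsilon\big)\le e^{(\eta-c_\epsilon)n}. \tag{B.4}$$

### B.3. Derivation of Theorem 2(a) and (b)

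Let $|\beta-\beta'|\le c_\epsilon$. By (B.1), the exceptional event of Lemma 3 for $\mathbb P_\beta$ is also unlikely under $\mathbb P_{\beta'}$. Hence
$$|\Psi_n(\beta)-\Psi_n(\beta')|\le\epsilon+|\beta-\beta'|/2+o(1).$$
A diagonal argument gives a subsequence along which $\Psi_n$ converges to a continuous function $\Psi$. We have $\Psi(0)\le-q_0^2/2$, so
$$\beta_c\doteq\inf\{\beta:\Psi(\beta)\ge0\}>0 .$$

Let $\beta<\beta_c$, and put $X'\doteq2^{-n}\sum_sL(s)1\{T(s)\le0\}$. By Lemma 3, $\mathbb EX'=\mathbb P_\beta(T(\mathbf 1)\le0)\to1$.

In $\mathbb E[X'^2]$, the pairs with $|R|\le q_0$ contribute at most $e^{o(n)}$ by Lemma 2. The other pairs contribute at most $2\mathbb EX'$, by the truncation and the symmetry $L(-s)=L(s)$. The Paley–Zygmund inequality gives $\mathbb P(X\ge1/4)\ge e^{-o(n)}$.

Lemma 3 and Jensen's inequality now force $n^{-1}\mathbb E\ln X\to0$, that is, $F_n\to F_{\rm RS}$. By part (d), $\beta_c$ is finite, and so $\Psi(\beta_c)=0$. By (B.1) the convergence extends to $\beta_c$. For every $\beta$ we also get, with high probability,
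$$n^{-1}|\ln X|\le(\beta-\beta_c)_+/2+o(1). \tag{B.5}$$

For $\beta\le\beta_c$, the bounds (B.3) and (B.5) control the range $r\le|R|\le q_0$ as claimed in (a) and (b).

For $\beta<\beta_c$, apply (B.4) with $\epsilon=|\Psi(\beta)|/2$ and small $\eta$. With high probability, $\nu(B(s))$ is exponentially small outside a set of exponentially small $\nu$-measure. This controls $|R|>q_0$ and completes (a).

At $\beta_c$, the bound (B.4) shows that $T(s)\to0$ in probability for $s\sim\nu$. With (B.5), this completes (b). ∎

### B.4. Derivation of Theorem 2(c)

Put $\epsilon\doteq q_0^2/32=\alpha/384$, and define the shell
$$\partial B(\sigma)\doteq\{s:q_0-2/n<R(s,\sigma)\le q_0\}.$$
Choose $\delta\le\min(\epsilon,c_\epsilon/2)$ so that $|\Psi|<\epsilon$ on $[\beta_c-\delta,\beta_c+\delta]$. For $\beta$ in this interval, (B.3)–(B.5) give two estimates with high probability over $U$:
$$\nu\{s:\nu(B(s))<e^{-3\epsilon n}\}\le e^{-c_\epsilon n/4},\qquad\sum_\sigma\nu(\sigma)\,\nu(\partial B(\sigma))\le e^{-5\epsilon n}. \tag{B.6}$$

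A block update can change many spins and jump across the shell. Nevertheless, the shell controls the probability of leaving $B(\sigma)$. Given the intermediate visible configuration $s_1$, the configurations $s(0)$ and $s(1)$ are independent samples from the same product measure. Hence
$$\mathbb P\big(s(0)\in B(\sigma),\,s(1)\notin B(\sigma)\big)=\mathbb E\,{\rm Var}(1_{B(\sigma)}\,|\,s_1)\le n\,\nu(\partial B(\sigma)). \tag{B.7}$$
The last step is the Efron–Stein inequality. The variance in coordinate $j$ vanishes unless $j$ is pivotal. If $j$ is pivotal, the variance is at most the probability of the value that puts $s$ outside $B(\sigma)$, and that configuration lies in $\partial B(\sigma)$.

Given $s(0)$, draw $\sigma$ from $\nu(\cdot\,|\,B(s(0)))$, independently of the rest of the chain. On the event $\nu(B(s(0)))\ge e^{-3\epsilon n}$, the pair $(s(0),\sigma)$ has density at most $e^{3\epsilon n}$ with respect to $\nu^{\otimes2}$. By stationarity, (B.6) and (B.7), the probability of leaving $B(\sigma)$ within $e^{\epsilon n}$ steps is at most
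$$e^{-c_\epsilon n/4}+e^{3\epsilon n}\cdot e^{\epsilon n}\cdot ne^{-5\epsilon n}\longrightarrow0 .$$

Finally, external fields change the density of $\nu$ by a factor between $e^{-\eta n}$ and $e^{\eta n}$, where $\eta=2(|h_1|/\alpha+|h_2|)$. The inequality (B.7) remains valid with fields. The last bound is multiplied by at most $e^{3\eta n}$, so it still tends to zero after decreasing $\delta$. ∎

### B.5. Derivation of Theorem 3

Taylor expansion at $b=0$ gives
$$v-\tfrac12\ln(1+v)=\tfrac b2-\tfrac{b^2}4+\tfrac{b^3}3-\tfrac{5b^4}8+O(b^5),\qquad c_0=\tfrac b2-\tfrac{b^2}4+\tfrac{b^3}3-\tfrac{17b^4}{24}+O(b^5).$$
At $\beta=\lambda\alpha^{-3/4}$ we therefore have
$$F_{\rm RS}-\frac{\ln2+c_0}\alpha\to\ln2+\frac{\lambda^4}{12}.$$
The four-spin parameter of Section 4.2 is $\tau^2=\lambda^4/3$. For $\lambda>\lambda_*$, the result of [19] gives $\mathcal P(\lambda,0)<\ln2+\lambda^4/12$. Corollary 1(a) then proves the second assertion. By Theorem 2(a), it follows that $\limsup\alpha^{3/4}\beta_c\le\lambda_*$.

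Suppose that $\alpha^{3/4}\beta_c\to\lambda<\lambda_*$ along some sequence $\alpha\to0$. At $\beta_c$ we have $w^2\le b^2=O(\sqrt\alpha)$. Hence $q_1\ge r$ for some $r>0$ that does not depend on $\alpha$.

By Theorem 2(b), the set $\{|R|>q_0\}$ has $\nu^{\otimes2}$-measure $e^{-o(n)}$ with high probability. By (B.3) and (B.5), its part with $|R|\le q_1$ is exponentially small. So for each of these $\alpha$,
$$n^{-1}\mathbb E\ln\nu^{\otimes2}(|R|\ge r)\to0 .$$
We may take expectations here because the probability is always at least $2^{-n}$.

This quantity is a constrained two-replica free energy minus twice the one-replica free energy. By Theorem 1 and (A.4), it differs from its four-spin counterpart at $\tau^2=\lambda^4/3$ by an amount that vanishes as $\alpha\to0$. By [19] and Jensen's inequality, that counterpart has a strictly negative upper limit. (For $\lambda=0$ this follows by counting.) This is a contradiction. ∎

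## Appendix C. Derivation of Theorem 4

### C.1. The stable solution

Let $\epsilon\doteq\max_k|h_k|$, and consider $\hat q$ in the box $[0,8\epsilon^2/\alpha]^2$. Define $\chi_k$ by (5). Then
$$1-\chi_k\le y_k\doteq h_k^2+\hat q_k .$$
For small $\epsilon$ we have $\chi_k\ge1/2$. Since $w<1$, every entry of $\Theta$ in (4) is at most $2/\alpha$, for all $\beta$.

Gaussian integration by parts gives, again for small $\epsilon$,
$$\mathbb Ef_k(\sqrt{\hat q_k}z)^2=\frac{1-\chi_k}{\chi_k^2}-\hat q_k\le h_k^2+Cy_k^2\le2\epsilon^2 .$$
So the right side of the equation for $\hat q$ maps the box continuously into itself, and Brouwer's theorem gives a solution.

For this solution,
$$g_k'=\chi_k^{-2}\,{\rm Var}\big(\tanh^2(h_k+\sqrt{\hat q_k}z)\big)\le12y_k^2 .$$
Hence $\mu_\gamma\le C\epsilon^4/\alpha^3$, which is at most $1/2$ for small $h_0$. The derivative of $h\mapsto\mathbb E\tanh(h+\sqrt{\hat q_2}z)$ is at least $1/2$ on $|h|\le\epsilon$. This gives $|m_{\rm RS}|\ge|h_2|/2$.

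### C.2. The true magnetization

We show that there are too few near-ground states to align with a fixed direction. The argument is a rotational version of the perturbation method used for near-maximizers of Gaussian fields, for example in [20].

Define the unit vectors $x(s)\doteq Us/\sqrt n$ and $a(s)\doteq{\rm sign}(Us)/\sqrt M$. Put
$$\mathcal E(s)\doteq a(s)^\top x(s),\qquad\delta\doteq6/\sqrt b,\qquad\mathcal S\doteq\{s:\mathcal E(s)\ge\mathcal E^*(U)-\delta\}.$$
For $|h_k|\le1$ we have $\nu(\mathcal S^c)\le(2e^2)^{M+n}e^{-6M}\to0$. Also $\mathcal S=-\mathcal S$. It therefore suffices to bound $\mathbb E\max_{s\in\mathcal S}\mathbf 1^\top s/n$.

Let $G$ be an independent standard Gaussian $M\times M$ matrix. Put $D\doteq(G-G^\top)/\sqrt M$ and $\Omega(s)\doteq ax^\top-xa^\top$. The matrix $e^{tD}U$ has the same law as $U$. Since $\|e^{tD}-I-tD\|\le t^2\|D\|^2/2$,
$$\mathcal E^*(e^{tD}U)\ge\mathcal E^*(U)-\delta+\frac t{\sqrt M}\max_{s\in\mathcal S}{\rm tr}(G^\top\Omega(s))-\frac{t^2}2\|D\|^2 .$$
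Taking expectations with $t=\sqrt\delta$ gives
$$\mathbb E\max_{s\in\mathcal S}{\rm tr}(G^\top\Omega(s))\le C\sqrt{M\delta}.$$
Let $\mathsf N$ be the size of a maximal $r$-separated subset of $\Omega(\mathcal S)$ in the Frobenius norm. Sudakov's inequality [21], applied conditionally on $U$, gives
$$\mathbb E\sqrt{\ln\mathsf N}\le C\sqrt{M\delta}/r .$$

Direct computation gives $\Omega^2x=-(1-\mathcal E^2)x$ and $|\Omega x|\le1$. Suppose that (B.2) holds and that $\Omega'$ is a point of the separated set within distance $r$ of $\Omega$. Then $x$ is within $20r$ of $-\Omega'\Omega x/(1-\mathcal E^2)$, which lies in the range of $\Omega'$. Thus every $x(s)$ with $s\in\mathcal S$ lies within $20r$ of one of $\mathsf N$ two-dimensional subspaces.

By invariance under sign changes of the columns of $U$, we may replace $\mathbf 1$ by an independent uniform sign vector $\varepsilon$. We have $\varepsilon^\top s/n=(U\varepsilon)^\top x(s)/\sqrt n$ and $|U\varepsilon|=\sqrt n$. Given $U$, the coordinate of $U\varepsilon$ along any unit vector is sub-Gaussian with variance proxy at most one. A maximal inequality over orthonormal bases of the $\mathsf N$ subspaces gives
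$$\mathbb E\max_{s\in\mathcal S}\frac{\mathbf 1^\top s}n\le20r+C\,\mathbb E\sqrt{\frac{\ln(4\mathsf N)}n}+o(1)\le20r+\frac Cr\sqrt{\frac\delta\alpha}+o(1).$$
The choice $r=(\delta/\alpha)^{1/4}$ yields the bound $C\beta^{-1/8}$, with $C$ depending on $\alpha$. ∎

## References

[1] B. Çakmak and M. Opper, A dynamical mean-field theory for learning in restricted Boltzmann machines, *J. Stat. Mech.* (2020).

[2] G. Hinton, Training products of experts by minimizing contrastive divergence, *Neural Comput.* 14 (2002); T. Tieleman, Training restricted Boltzmann machines using approximations to the likelihood gradient, *ICML* (2008).

[3] E. Marinari, G. Parisi and F. Ritort, Replica field theory for deterministic models (II), arXiv:cond-mat/9406074.

[4] R. Cherrier, D. S. Dean and A. Lefèvre, The role of the interaction matrix in mean-field spin glass models, arXiv:cond-mat/0211695.

[5] Y. Kabashima, Synchronous Monte Carlo method and its application to a mean-field spin glass model, arXiv:2609.38790.

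[6] B. Bhattacharya and S. Sen, arXiv:1507.05067; Z. Fan and Y. Wu, arXiv:2105.02797; Z. Fan, T. Misiakiewicz, L. Wang and G. Wen, arXiv:2607.10102.

[7] OpenAI, All-temperature pressure for orthogonally invariant Ising spin glasses, preprint (2026), github.com/openai/math.

[8] OpenAI, The free energy of the Ising random perceptron; The spherical perceptron with bi-orthogonally invariant disorder, preprints (2026), github.com/openai/math.

[9] H.-B. Chen, V. Issa and J.-C. Mourrat, Free energy of non-convex multi-species spin glasses with centered Ising spins, preprint (2025).

[10] J.-C. Mourrat and A. Schertzer, On the local nature of the de Almeida–Thouless line for mixed $p$-spin glasses, arXiv:2602.04383.

[11] C. González-Guillén, C. Lancien, C. Palazuelos and I. Villanueva, Random quantum correlations are generically non-classical, arXiv:1607.04203.

[12] S. Chatterjee, A simple invariance theorem, preprint (2005); A. Dembo, A. Montanari and S. Sen, Extremal cuts of sparse random graphs, *Ann. Probab.* 45 (2017).

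[13] S. Franz and G. Parisi, Recipes for metastable states in spin glasses, *J. Physique I* 5 (1995).

[14] D. Achlioptas and A. Coja-Oghlan, Algorithmic barriers from phase transitions, *FOCS* (2008).

[15] G. Ben Arous and A. Jagannath, Spectral gap estimates in mean field spin glasses, *Commun. Math. Phys.* 361 (2018).

[16] A. El Alaoui, A. Montanari and M. Sellke, Shattering in pure spherical spin glasses, *Commun. Math. Phys.* (2025).

[17] M. Talagrand, The Parisi formula, *Ann. Math.* 163 (2006).

[18] A. Auffinger and W.-K. Chen, Parisi formula for the ground state energy in the mixed $p$-spin model, *Ann. Probab.* 45 (2017).

[19] W.-K. Chen, Phase transition in the spiked random tensor with Rademacher prior, arXiv:1712.01777, Section 2 and Theorem 3.

[20] J. Ding, R. Eldan and A. Zhai, On multiple peaks and moderate deviations for the supremum of a Gaussian field, *Ann. Probab.* 43 (2015).

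[21] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).

[22] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press (2019).
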